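# A Gauss–Markov theorem for tail probabilities under heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the optimal high-confidence error exponent of fixed-design linear regression with independent errors of bounded variance. For a design $x_1,\dots,x_n\in\mathbb R^d$, variance bounds $\sigma_i^2$, a linear functional $\langle c,\theta\rangle$ and an accuracy $r$, let

$$
I=\min_{\langle c,h\rangle=r}\ \frac12\sum_{i=1}^n\log\Big(1+\frac{\langle x_i,h\rangle^2}{\sigma_i^2}\Big).
$$

Whenever $I>d$, we construct an estimator whose error reaches $r$ with probability at most $(eI/d)^de^{-I}$. A matching lower bound shows that the minimax error probability is $e^{-(1+o(1))I}$, provided that $d$ and the largest term of the sum are both $o(I)$. Neither condition can be dropped. The bounds are non-asymptotic, hold for every full-rank design, and cover designs on which sub-Gaussian tails are impossible. For general norms, we give one estimator with design-specific guarantees at all confidence levels. The upper bounds rest on a maximal inequality for products of random affine functions that depends on neither the design nor the sample size.

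## 1 Introduction

In linear regression, a learner observes noisy linear measurements of an unknown vector and estimates a coefficient, a contrast, or the prediction at a new point. The Gauss–Markov theorem treats this task with no distributional assumption beyond variances. For every design, it identifies the best linear unbiased estimator and its variance $v$ (Aitken, 1935).

Learning algorithms often need guarantees that fail with very small probability. Under Gaussian errors, least squares misses its target by $r$ with probability roughly $e^{-r^2/(2v)}$. Under a variance bound alone, Chebyshev's inequality gives only $v/r^2$. Catoni (2012) showed that a nonlinear estimator of a mean recovers the Gaussian exponent, including its constant, when the failure probability $\delta$ satisfies $\log(1/\delta)=o(n)$. Robust regression estimators have since been developed for random designs (Audibert and Catoni, 2011; Hsu and Sabato, 2016; Lugosi and Mendelson, 2020) and for bounded, well-conditioned fixed designs (Sun et al., 2020).

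However, these results impose regularity conditions on the design and restrict $\delta$, so that Gaussian behavior remains possible. They do not describe what is achievable when leverages or variances are very uneven, or when higher confidence is required. The tail counterpart of the Gauss–Markov question has, to our knowledge, remained open:

> Given an arbitrary design and bounds on the error variances, how small can the probability of an error of size $r$ be made?

**Our contributions.** We answer this question in the high-confidence regime. With variances normalized to one, the Gaussian exponent is

$$
\frac{r^2}{2v}=\min_{\langle c,h\rangle=r}\ \frac12\sum_{i=1}^n\langle x_i,h\rangle^2 .
$$

The finite-variance exponent is obtained by replacing each square $z^2$ with $\log(1+z^2)$.

First, we prove this formula with leading constant one (Theorem 3.2). The upper and lower bounds hold at every sample size and involve no leverage bound or condition number. Depending on the design, the optimal tail can be Gaussian, exponential or polynomial.

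Second, we identify the limits of the formula (Theorem 3.3). It can be off by a factor of two when one observation dominates. It can be off by an arbitrarily large factor when the exponent is proportional to $d$, even though the target is a single number.

Third, we give one estimator for all norms and all $\delta$ (Theorem 4.1). Its error is within a factor $2\sqrt{1+d/\log(1/\delta)}$ of the minimax radius at a polynomially smaller failure probability.

The main technical step is the inequality

$$
\mathbb E\,\sup_{h\in\mathbb R^d}\ \prod_{i=1}^n\frac{(1+t\langle x_i,h\rangle\varepsilon_i)^2}{1+t\langle x_i,h\rangle^2}\ \le\ (1-t)^{-d},\qquad 0<t<1, \tag{1}
$$

valid for independent centered $\varepsilon_i$ of variance at most one. It replaces the usual covering and chaining arguments.

**Outline.** Section 2 sets up the model. Section 3 treats linear functionals and Section 4 treats general norms. Sections 5 and 6 discuss earlier work and remaining questions. The appendix contains the proofs.

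**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $z_S$ for the restriction of a vector $z$ to an index set $S$. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

## 2 Preliminaries

### 2.1 Heavy-tailed Linear Model

**Definition 2.1 (Heavy-tailed linear model).** The design $X\in\mathbb R^{n\times d}$ is fixed, has rows $x_i^\top$, and has rank $d$. The learner observes

$$
y_i=\langle x_i,\theta^*\rangle+\varepsilon_i,\qquad i\in[n],
$$

where $\theta^*\in\mathbb R^d$ is unknown. The errors are independent, with $\mathbb E\varepsilon_i=0$ and $\mathbb E\varepsilon_i^2\le\sigma_i^2$ for known $\sigma_i>0$. Their laws are unknown and may differ across observations.

Dividing $(x_i,y_i)$ by $\sigma_i$, we assume from now on that $\sigma_i=1$.

### 2.2 Minimax Tail Probability

Fix $c\ne0$ and $r>0$. The minimax tail probability and its exponent are

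$$
\delta^*(r)=\inf_{\widehat g}\ \sup_{\theta^*,\,\varepsilon}\ \mathbb P\big(|\widehat g-\langle c,\theta^*\rangle|\ge r\big),\qquad \mathcal E(r)=\log\frac1{\delta^*(r)} .
$$

The infimum is over all estimators, and the supremum is over all parameters and error laws allowed by Definition 2.1.

**Definition 2.2 (Rate function).** Let

$$
D(h)=\frac12\sum_{i=1}^n\log\big(1+\langle x_i,h\rangle^2\big),\qquad I(r)=\min_{\langle c,h\rangle=r}D(h).
$$

Fix any minimizer $h_r$, and let $m(r)=\max_i\frac12\log(1+\langle x_i,h_r\rangle^2)$ be the largest term of $D(h_r)$. For a seminorm $N$, define

$$
\omega_N(L)=\max\{N(h):D(h)\le L\}.
$$

We write $\omega_c$ when $N(h)=|\langle c,h\rangle|$.

These extrema exist because $D$ is continuous and has bounded sublevel sets. Since $D$ is even and increases along rays, and the logarithm is concave,

$$
|\langle c,h\rangle|\ge r\ \Longrightarrow\ D(h)\ge I(r),\qquad\qquad D(\sqrt t\,h)\ge tD(h)\quad\text{for }t\in[0,1]. \tag{2}
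$$

## 3 Optimal Tail Probabilities for Linear Functionals

### 3.1 Estimator Description

For $t\in(0,1)$, define

$$
q_t(u,z)=\frac12+\frac{(1+tzu)^2}{2(1+tz^2)},\qquad
T_t(\theta)=\sup_{h\in\mathbb R^d}\sum_{i=1}^n\log q_t\big(y_i-\langle x_i,\theta\rangle,\ \langle x_i,h\rangle\big).
$$

The statistic $T_t(\theta)$ measures the strongest evidence against $\theta$ in any direction $h$.

> **Algorithm 1.** Input: $t\in(0,1)$, $\Lambda>0$ and $c\ne0$.
>
> 1. Form the confidence set $\mathcal C=\{\theta:T_t(\theta)<\Lambda\}$.
> 2. Return $\widehat g_c=\frac12\big(\inf_{\theta\in\mathcal C}\langle c,\theta\rangle+\sup_{\theta\in\mathcal C}\langle c,\theta\rangle\big)$, or $0$ if $\mathcal C$ is empty.

When $z$ and $zu$ are small, $\log q_t(u,z)\approx t(zu-z^2/2)$, a multiple of the Gaussian log-likelihood ratio. For large residuals, it grows only logarithmically. The residual size at which this change occurs depends on $\langle x_i,h\rangle$, so it varies with both the observation and the direction being tested.

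### 3.2 Error Analysis

Theorem 3.1 bounds the coverage and the size of $\mathcal C$. Theorem 3.2 then identifies the optimal exponent.

**Theorem 3.1.** *For every $t\in(0,1)$ and $\Lambda>0$, the following hold.*

1. *$\mathbb P(\theta^*\notin\mathcal C)\le e^{-\Lambda}(1-t)^{-d}$.*
2. *For every data set and all $\theta,\theta'\in\mathcal C$, we have $D\big(\sqrt t\,(\theta-\theta')/2\big)<\Lambda$.*

*In particular, let $\delta\in(0,1)$, $L=\log(1/\delta)$, $t=L/(L+d)$ and $\Lambda=L+d\log(1+L/d)$. With probability at least $1-\delta$, simultaneously for all $c$,*

$$
|\widehat g_c-\langle c,\theta^*\rangle|\le\sqrt{1+d/L}\ \,\omega_c\big(L+d\log(1+L/d)\big).
$$

**Theorem 3.2.** *For every design, every $c\ne0$ and every $r>0$, write $I=I(r)$ and $m=m(r)$. Then*

$$
\delta^*(r)\ \ge\ \max\Big\{\frac{e^{-I-4m-7}}{\sqrt{1+I}},\ \frac{e^{-2I}}4\Big\}.
$$

*If $I>d$, then Algorithm 1 with $t=1-d/I$ and $\Lambda=I-d$ satisfies*

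$$
\sup_{\theta^*,\,\varepsilon}\mathbb P\big(|\widehat g_c-\langle c,\theta^*\rangle|\ge r\big)\ \le\ \Big(\frac{eI}{d}\Big)^de^{-I}.
$$

For bounded $d$ and $m$, the two bounds agree up to a polynomial factor in $I$. More generally, taking logarithms gives the following.

**Corollary 3.1.** *Along any sequence of designs, functionals and accuracies with $d=o(I(r))$ and $m(r)=o(I(r))$,*

$$
\mathcal E(r)=(1+o(1))\,I(r).
$$

The next result shows that neither condition is an artifact of the proof.

**Theorem 3.3.**

1. *For $n=d=1$ and $x_1=c=1$, we have $m(r)=I(r)$ and $\mathcal E(r)/I(r)\to2$ as $r\to\infty$.*
2. *For every $\eta>0$ there is $a_\eta>0$ with the following property. For infinitely many $d$, there are a design, a functional and an accuracy $r$ such that*

$$
I(r)\ge a_\eta d,\qquad m(r)\le\log(1+d),\qquad \mathcal E(r)\le\eta\,I(r).
$$

Thus the correction $d\log(eI/d)$ in Theorem 3.2 cannot be replaced by $o(d)$. The Gaussian model has no such effect, since its optimal tail for a linear functional depends only on $r^2/v$.

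### 3.3 Examples

**Mean estimation.** For $n$ observations of a common mean with variance bound $\sigma^2$,

$$
I(r)=\frac n2\log\Big(1+\frac{r^2}{\sigma^2}\Big),\qquad m(r)=\frac{I(r)}n .
$$

Corollary 3.1 applies whenever $n\to\infty$ and $I(r)\to\infty$. For $r=o(\sigma)$, it recovers Catoni's exponent $nr^2/(2\sigma^2)$. It remains exact when $\log(1/\delta)$ is comparable to $n$ or much larger.

**Measurements of decreasing precision.** Suppose the observations have a common mean and $\sigma_i=i$, and let $n\ge r^2\ge4$. Euler's product gives $\prod_{i\ge1}(1+r^2/i^2)=\sinh(\pi r)/(\pi r)$. The factors with $i>n$ multiply to at most $e$. Hence $I(r)=\pi r/2+O(\log r)$ and $m(r)=O(\log r)$, so

$$
\delta^*(r)=\exp\Big(-\frac{\pi r}2+O(\log r)\Big).
$$

The optimal tail is exponential, whereas Gaussian errors with the same variances give $e^{-\Theta(r^2)}$.

**Very large errors.** Fix the design, and let $s$ be the smallest number of nonzero entries of $Xh$ over all $h$ with $\langle c,h\rangle\ne0$. As $r\to\infty$, Lemma C.1 and Theorem 3.2 give

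$$
r^{-s-4-o(1)}\le\delta^*(r)\le r^{-s+o(1)}.
$$

For example, suppose that we measure score differences along the edges of a connected graph, with one score fixed, and estimate the difference between two vertices. The Gauss–Markov variance is their effective resistance. The far tail is instead governed by $s$, which is the size of the minimum cut separating them.

## 4 Confidence Radii in General Norms

### 4.1 Estimator Description

Algorithm 1 is tuned to one confidence level. To remove this dependence, set $t_k=k/(k+d)$ for integers $k\ge1$, and let

$$
\overline T(\theta)=\sup_{k\ge1}\big\{T_{t_k}(\theta)-2k\big\}.
$$

Let $\widehat\theta$ be the first point, in a fixed enumeration of $\mathbb Q^d$, with $\overline T(\widehat\theta)<\inf_\theta\overline T(\theta)+1$. This estimator depends on neither a confidence level nor a norm.

### 4.2 Error Analysis

For a seminorm $N$, let $R_N^*(\delta)$ be the infimum of all $r$ for which some estimator $\widetilde\theta$ satisfies $\sup_{\theta^*,\varepsilon}\mathbb P(N(\widetilde\theta-\theta^*)>r)\le\delta$.

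**Theorem 4.1.** *Let $\delta\in(0,1/4)$ and $k=\lceil\log(1/\delta)\rceil$. For every design, with probability at least $1-\delta$, simultaneously for all seminorms $N$,*

$$
N(\widehat\theta-\theta^*)\le2\sqrt{1+d/k}\ \,\omega_N(4k).
$$

*Conversely, $R_N^*(\delta)\ge\omega_N\big(\frac12\log\frac1{4\delta}\big)$. In particular, the displayed upper bound is at most $2\sqrt{1+d/k}\ R_N^*(e^{-8k}/4)$.*

The usual sub-Gaussian prediction rate follows as soon as no small set of observations carries almost all the information in some direction.

**Corollary 4.1.** *In the setting of Theorem 4.1, suppose that $\|(Xh)_{[n]\setminus S}\|\ge\gamma\|Xh\|$ for some $\gamma>0$, all $h$, and all $S$ with $|S|\le12k$. Then, with probability at least $1-\delta$,*

$$
\|X(\widehat\theta-\theta^*)\|\le\frac7\gamma\sqrt{d+k}.
$$

On these designs the prediction norm has $\omega_N(4k)\le\sqrt{12k}/\gamma$, while Gaussian errors already force a radius of order $\sqrt d$. The factor $\sqrt{1+d/k}$ in Theorem 4.1 is therefore necessary in general.

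## 5 Related Work

**Sharp constants in mean estimation.** Catoni (2012) obtained the optimal constant for a scalar mean with known variance. His influence function $\log(1+x+x^2/2)$ is the limit of $\log q_t(u,z)$ as $z\to0$ with $x=tzu$ fixed. Devroye et al. (2016) studied which confidence levels admit sub-Gaussian estimators. Lee and Valiant (2021) removed the need to know the variance, and Gupta et al. (2024) studied the constant for vector means. The sharp constants in these works concern the sub-Gaussian range. Theorem 3.2 gives the exponent beyond that range and for general designs.

**Regression with heavy tails.** Audibert and Catoni (2011), Hsu and Sabato (2016) and Lugosi and Mendelson (2020) treat random designs under regularity conditions on the covariates. Tajdini et al. (2026) obtain optimal rates when the errors may have no variance. For fixed designs with bounded entries and a well-conditioned Gram matrix, Sun et al. (2020) obtain error $O(\sqrt{d\log(d/\delta)/n})$ by adaptive Huber regression. Corollary 4.1 makes the dependence on $d$ and $\log(1/\delta)$ additive. Its hypothesis is the spreadness condition used by d'Orsi et al. (2021) for oblivious outliers. Minimax quantiles are studied by El Hanchi et al. (2024) for random-design regression and by Ma et al. (2024) in general.

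**Estimation through tests.** Building estimators from pairwise tests goes back to Le Cam (1973) and Birgé (1983). The minimization in Section 4.1 has the form of a $\rho$-estimator (Baraud et al., 2017). Our lower bound uses Le Cam's method with two-point laws, which are known to minimize Hellinger distance under mean and variance constraints (Nishiyama, 2020).

Donoho and Liu (1991) and Juditsky and Nemirovski (2009) show that two-point bounds are essentially attainable for linear functionals in convex models, with no dependence on dimension. Our model is not convex, because mixing laws with different means increases the variance. Theorem 3.3 shows that the corresponding dimension-free formula for the exponent is false here.

**Products of test functions.** Nonnegative functions with mean at most one under moment constraints underlie the methods of Agrawal et al. (2020) and Wang and Ramdas (2023). The function $q_t$ is of this kind. Counting monomials to control the supremum of a product is familiar from universal portfolios (Cover and Ordentlich, 1996). Inequality (1) combines such a count with the orthogonality of products of independent errors. We are not aware of an earlier statement of it.

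## 6 Conclusion

Under variance bounds alone, the optimal error exponent for a linear functional is the Gaussian variational formula with $z^2$ replaced by $\log(1+z^2)$. This holds for every design once the exponent dominates the dimension and the contribution of each observation.

Several questions remain. When $I(r)=O(d)$, the formula can fail, and we do not determine the exact exponent. For general norms, our bounds leave the gaps stated in Theorem 4.1. The estimators use the variance bounds and involve nonconvex optimization, and we give no efficient implementation for growing $d$. Finally, the lower bounds use errors with different laws, so identically distributed errors may permit smaller tails on some designs.

# Appendix

**Overview.** Appendix A derives the results of Section 3 from three lemmas and then proves those lemmas. Appendix B covers Section 4. Appendix C contains two auxiliary facts.

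## A Proofs for Section 3

**Measurability.** Write $q_t(u,z)=(1+a^2)/2$ with $a=(1+tzu)/\sqrt{1+tz^2}$. Cauchy–Schwarz gives $a^2\le1+u^2$, and

$$
\big|\partial_u\log q_t(u,z)\big|=\frac{2|a|}{1+a^2}\cdot\frac{t|z|}{\sqrt{1+tz^2}}\le1 .
$$

Hence $T_t$ and $\overline T$ are finite and Lipschitz in $(y,\theta)$. Taking $h=0$ shows that $T_t\ge0$ and $\overline T\ge-2$. The set $\mathcal C$ is open, and every supremum or infimum defining our estimators can be restricted to rational points. Both estimators are therefore measurable.

### A.1 Proof of Theorem 3.1

We use two lemmas, proved in Sections A.4 and A.5.

**Lemma A.1 (Maximal inequality).** *Let $x_1,\dots,x_n\in\mathbb R^d$ be arbitrary, with no rank assumption. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent and centered, with variances at most one. Then (1) holds.*

**Lemma A.2 (Separation).** *For every data set and all $\theta,\theta'\in\mathbb R^d$,*

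$$
T_t(\theta)+T_t(\theta')\ge2D\big(\sqrt t\,(\theta'-\theta)/2\big).
$$

Expanding the product of the two-term sums $q_t$ gives

$$
e^{T_t(\theta^*)}\le2^{-n}\sum_{S\subseteq[n]}\ \sup_h\ \prod_{i\in S}\frac{(1+t\langle x_i,h\rangle\varepsilon_i)^2}{1+t\langle x_i,h\rangle^2}.
$$

Applying Lemma A.1 to each $S$, we obtain

$$
\mathbb E\,e^{T_t(\theta^*)}\le(1-t)^{-d}. \tag{3}
$$

Markov's inequality proves part 1. Part 2 is immediate from Lemma A.2, and it also shows that $\mathcal C$ is bounded.

By part 2, the set $\{\langle c,\theta\rangle:\theta\in\mathcal C\}$ has diameter at most $2t^{-1/2}\omega_c(\Lambda)$. On the event $\theta^*\in\mathcal C$, its midpoint is therefore within $t^{-1/2}\omega_c(\Lambda)$ of $\langle c,\theta^*\rangle$, for every $c$. The stated parameters give $t^{-1/2}=\sqrt{1+d/L}$ and $e^{-\Lambda}(1-t)^{-d}=\delta$. ∎

### A.2 Proof of Theorem 3.2

**Upper bound.** The chosen parameters satisfy $\Lambda=tI$. For $\theta,\theta'\in\mathcal C$, Theorem 3.1 and (2) give $D((\theta-\theta')/2)<I$, and hence $|\langle c,\theta-\theta'\rangle|<2r$.

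The set $\{\langle c,\theta\rangle:\theta\in\mathcal C\}$ is thus open with diameter at most $2r$. Each of its points is at distance strictly less than $r$ from $\widehat g_c$. An error of at least $r$ therefore requires $\theta^*\notin\mathcal C$, which has probability at most

$$
e^{-\Lambda}(1-t)^{-d}=e^{-I+d}(I/d)^d .
$$

**Lower bound.** We use the following lemma, proved in Section A.6.

**Lemma A.3 (Two-point overlap).** *Let $h\ne0$ and $m_h=\max_i\frac12\log(1+\langle x_i,h\rangle^2)$. There are finitely supported laws $P_+$ and $P_-$ of $y$, satisfying Definition 2.1 with $\theta^*=h$ and $\theta^*=-h$ respectively, such that*

$$
\frac12\sum_y\min\{P_+(y),P_-(y)\}\ \ge\ \max\Big\{\frac{e^{-D(h)-4m_h-7}}{\sqrt{1+D(h)}},\ \frac{e^{-2D(h)}}4\Big\}.
$$

Take $h=h_r$, so that the two targets are $r$ and $-r$. At every $y$, any estimate is at distance at least $r$ from one of them. The two error probabilities therefore sum to at least $\sum_y\min\{P_+(y),P_-(y)\}$, and the larger is at least half of this sum. ∎

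### A.3 Proof of Theorem 3.3

For part 1, $I(r)=m(r)=\frac12\log(1+r^2)$. The estimator $y_1$ gives $\delta^*(r)\le r^{-2}$ by Chebyshev's inequality. Theorem 3.2 gives $\delta^*(r)\ge1/(4(1+r^2))$. Hence $\mathcal E(r)/I(r)\to2$.

For part 2, choose an integer $A\ge\max\{2,16/\eta\}$. Then choose an integer $K\ge\max\{3,A\}$ with

$$
\frac{16(A\log A+4)}{\log K}\le\frac\eta2 .
$$

For any integer $\ell\ge1$, set

$$
d=K\ell,\qquad \alpha=\frac14\sqrt{\frac{\log K}K},\qquad r=2d\alpha,\qquad M=\lceil r^2\rceil .
$$

Let $e_1,\dots,e_d$ be the standard basis. For each $j\in[d]$, the design has one row $e_j$ and $M$ rows $e_j/\sqrt{MK}$. The functional is $c=(1,\dots,1)$.

**Lower bound on $I(r)$.** Here $D(h)=\sum_j\varphi(h_j)$, where

$$
\varphi(u)=\frac12\log(1+u^2)+\frac M2\log\Big(1+\frac{u^2}{MK}\Big).
$$

A minimizer has no negative coordinate, since otherwise taking its positive part and scaling down would reduce $D$. Its coordinates therefore lie in $[0,r]$. As $r\le d$, this gives $m(r)\le\log(1+d)$.

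We claim that $\varphi(u)\ge\alpha u-\alpha^2$ on $[0,r]$. Put $u_0=\sqrt{K\log K}=4\alpha K$, and recall that $\log(1+x)\ge x/2$ on $[0,1]$.

- If $u\le1$, the first term of $\varphi$ is at least $u^2/4\ge\alpha u-\alpha^2$.
- If $1\le u\le u_0$, the first term is at least $\frac12\log(1+u)\ge u\log(1+u_0)/(2u_0)\ge\alpha u$. This uses concavity and $u_0\ge\sqrt K$.
- If $u_0\le u\le r$, the second term is at least $u^2/(4K)\ge\alpha u$.

Summing over the coordinates gives

$$
I(r)\ge\alpha r-d\alpha^2=d\alpha^2=\frac{\ell\log K}{16}.
$$

We may therefore take $a_\eta=\alpha^2$.

**Upper bound on $\mathcal E(r)$.** Give row $e_j$ the error $\sqrt K B_jG_j$, where $B_j$ is Bernoulli with mean $1/K$ and $G_j$ is standard normal. Give every other row a standard normal error, and take all these variables independent. Each error has mean zero and variance one.

Reveal $B=(B_j)$ to the learner, and draw $\theta^*$ with independent $\mathcal N(0,\tau^2)$ coordinates. If $B_j=0$, then $\theta_j^*$ is observed exactly. If $B_j=1$, its posterior is Gaussian with variance $(2/K+\tau^{-2})^{-1}$. The coordinates remain independent under the posterior.

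On the event $\sum_jB_j=A\ell$, the posterior of $\langle c,\theta^*\rangle$ is thus Gaussian. Its variance does not depend on $y$ and tends to $Ad/2$ as $\tau\to\infty$. Among intervals of length $2r$, the one centered at the mean has the largest Gaussian mass. Since minimax risk is at least Bayes risk,

$$
\delta^*(r)\ge\mathbb P\Big(\sum_jB_j=A\ell\Big)\,\mathbb P(|G_1|\ge x),\qquad x^2=\frac{2r^2}{Ad}=\frac{8d\alpha^2}A .
$$

Using $\binom d{A\ell}\ge(K/A)^{A\ell}$ and $(1-1/K)^d\ge e^{-2\ell}$, the first factor is at least $A^{-A\ell}e^{-2\ell}$. Integrating the normal density over $x\le|u|\le x+1$ shows that the second is at least $e^{-x^2-2}$. Therefore

$$
\mathcal E(r)\le\ell(A\log A+4)+\frac{8d\alpha^2}A
=d\alpha^2\Big(\frac{16(A\log A+4)}{\log K}+\frac8A\Big)\le\eta\,I(r).\qquad∎
$$

### A.4 Proof of Lemma A.1

For $0\le k\le n$, define two vectors indexed by the $k$-element subsets of $[n]$:

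$$
\xi_k=\Big(\prod_{i\in S}\varepsilon_i\Big)_{|S|=k},\qquad 
F_k(h)=\Big(\prod_{i\in S}\langle x_i,h\rangle\Big)_{|S|=k}.
$$

If $S\ne S'$, some error appears exactly once in the product of the two corresponding entries of $\xi_k$. By independence, $\mathbb E\xi_k\xi_k^\top$ is therefore diagonal, and its diagonal entries are at most one.

Every coordinate of $F_k(h)$ is a homogeneous polynomial of degree $k$ in $h$. Expanding in monomials gives $F_k(h)=\sum_{|\beta|=k}h^\beta f_\beta$ for fixed vectors $f_\beta$. Let $\Pi_k$ be the orthogonal projection onto their span. It is deterministic, and its rank is at most the number of monomials. Hence

$$
\mathbb E\|\Pi_k\xi_k\|^2\le\operatorname{tr}\Pi_k\le\binom{k+d-1}k .
$$

For every $h$, we have $\Pi_kF_k(h)=F_k(h)$, so

$$
\prod_{i=1}^n\big(1+t\langle x_i,h\rangle\varepsilon_i\big)=\sum_{k=0}^nt^k\langle\Pi_k\xi_k,F_k(h)\rangle,
\qquad
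\prod_{i=1}^n\big(1+t\langle x_i,h\rangle^2\big)=\sum_{k=0}^nt^k\|F_k(h)\|^2 .
$$

By Cauchy–Schwarz, the square of the first product divided by the second is at most $\sum_kt^k\|\Pi_k\xi_k\|^2$. This bound does not depend on $h$, and its expectation is at most

$$
\sum_{k\ge0}\binom{k+d-1}kt^k=(1-t)^{-d}.\qquad∎
$$

### A.5 Proof of Lemma A.2

Let $h=(\theta'-\theta)/2$. We use direction $h$ in $T_t(\theta)$ and direction $-h$ in $T_t(\theta')$.

Fix $i$, and write $z=\langle x_i,h\rangle$ and $u=y_i-\langle x_i,\theta\rangle$. The residual at $\theta'$ is $u-2z$. Put

$$
a=\frac{1+tzu}{\sqrt{1+tz^2}},\qquad a'=\frac{1-tz(u-2z)}{\sqrt{1+tz^2}},
$$

so that $a+a'=2\sqrt{1+tz^2}$. Since $(1+a^2)(1+a'^2)=(a+a')^2+(1-aa')^2$,

$$
q_t(u,z)\,q_t(u-2z,-z)=\frac{(1+a^2)(1+a'^2)}4\ge1+tz^2 .
$$

Taking logarithms and summing over $i$ proves the lemma. ∎

### A.6 Proof of Lemma A.3

Let $b_i=\operatorname{arsinh}\langle x_i,h\rangle$, and write $D=D(h)=\sum_i\log\cosh b_i$. Under $P_\pm$, let the responses be independent with

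$$
P_\pm(y_i=\zeta\cosh b_i)=\frac{e^{\pm\zeta b_i}}{2\cosh b_i},\qquad\zeta\in\{-1,1\}.
$$

Then $y_i$ has mean $\pm\sinh b_i=\pm\langle x_i,h\rangle$ and variance $\cosh^2b_i-\sinh^2b_i=1$, as required.

Let $W=\sum_i\zeta_ib_i$ for independent uniform signs $\zeta_i$. Multiplying the probabilities above gives

$$
\frac12\sum_y\min\{P_+(y),P_-(y)\}=\frac12e^{-D}\,\mathbb Ee^{-|W|}. \tag{4}
$$

**The bound $e^{-2D}/4$.** By Jensen's inequality and symmetry,

$$
\mathbb Ee^{-|W|}\ge\frac1{\mathbb Ee^{|W|}}\ge\frac1{2\,\mathbb Ee^W}=\frac{e^{-D}}2 .
$$

Substituting in (4) proves this bound.

**The sharp bound.** Let $b=\max_i|b_i|$, $w^2=\sum_ib_i^2>0$ and $a=3b+3$. If $w<a$, Jensen's inequality gives $\mathbb Ee^{-|W|}\ge e^{-w}\ge e^{-a}$.

If $w\ge a$, apply Lemma C.2 with $\sum_i|b_i|^3\le bw^2$. Since $2\Phi(x)-1\ge2x/3$ on $[0,1]$,

$$
\mathbb P(|W|\le a)\ge\frac{2a}{3w}-\frac{2b}w=\frac2w .
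$$

In both cases, $\mathbb Ee^{-|W|}\ge e^{-3b-3}/(1+w)$.

For $x\ge0$, integrating $\tanh x\ge x/(1+x)$ gives $\log\cosh x\ge x^2/(2(1+x))$. Thus $w^2\le2(1+b)D$, and

$$
1+w\le\sqrt{1+b}\,\big(1+\sqrt{2D}\big)\le e^{b/2}\sqrt{3(1+D)} .
$$

Finally, $b\le m_h+\log2$ because $e^b\le2\cosh b$. The right side of (4) is therefore at least

$$
\frac{e^{-D-7b/2-3}}{2\sqrt{3(1+D)}}\ \ge\ \frac{e^{-D-4m_h-7}}{\sqrt{1+D}},
$$

where we used $\frac72\log2+3+\log(2\sqrt3)<7$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

**Upper bound.** Since $(1-t_j)^{-d}=(1+j/d)^d\le e^j$, inequality (3) gives

$$
\mathbb E\,e^{\overline T(\theta^*)}\le\sum_{j\ge1}e^{-j}<1 .
$$

With probability at least $1-\delta$, we thus have $\overline T(\theta^*)\le k$, and hence $\overline T(\widehat\theta)\le k+1$. On this event, Lemma A.2 yields

$$
2D\big(\sqrt{t_k}\,(\widehat\theta-\theta^*)/2\big)\le T_{t_k}(\theta^*)+T_{t_k}(\widehat\theta)\le6k+1\le8k .
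$$

By the definition of $\omega_N$, every seminorm then satisfies $N(\widehat\theta-\theta^*)\le2t_k^{-1/2}\omega_N(4k)$.

**Lower bound.** Take $h\ne0$ with $D(h)<\frac12\log\frac1{4\delta}$. By the triangle inequality, every estimate is at $N$-distance at least $N(h)$ from $h$ or from $-h$. By Lemma A.3, any estimator therefore has error at least $N(h)$ with probability at least $e^{-2D(h)}/4>\delta$ under one of $P_\pm$. Hence $R_N^*(\delta)\ge N(h)$.

Replacing $h$ by $\lambda h$ and letting $\lambda\uparrow1$ covers the case $D(h)=\frac12\log\frac1{4\delta}$. The last assertion of the theorem is this lower bound at failure probability $e^{-8k}/4$. ∎

### B.2 Proof of Corollary 4.1

Suppose that $D(h)\le4k$, and let $z=Xh$. Since $\log(1+x)\ge(\log2)\min\{x,1\}$ for $x\ge0$,

$$
\sum_i\min\{z_i^2,1\}\le\frac{8k}{\log2}\le12k .
$$

The set $S=\{i:|z_i|>1\}$ therefore has at most $12k$ elements, and $\|z_{[n]\setminus S}\|^2\le12k$. The hypothesis gives $\|Xh\|\le\sqrt{12k}/\gamma$. The result follows from Theorem 4.1 with $N(h)=\|Xh\|$, because $2\sqrt{12}<7$. ∎

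## C Auxiliary Lemmas

**Lemma C.1.** *Fix $X$ and $c$, and define $s$ as in Section 3.3. As $r\to\infty$, we have $I(r)=s\log r+O(1)$ and $m(r)=\log r+O(1)$.*

*Proof.* Scaling a vector that attains $s$ gives $I(r)\le s\log r+O(1)$.

For any $S$ with $|S|=s-1$, the vector $c$ lies in the span of $\{x_i:i\notin S\}$. Otherwise some $h$ with $\langle c,h\rangle\ne0$ would have $Xh$ supported on $S$. Since there are finitely many such sets, there is a constant $C$ with

$$
|\langle c,h\rangle|\le C\max_{i\notin S}|\langle x_i,h\rangle|\qquad\text{for all }h\text{ and all }|S|=s-1 .
$$

Let $S$ index the $s-1$ entries of $Xh_r$ of largest magnitude. It follows that at least $s$ entries have magnitude at least $r/C$. Thus $s$ terms of $D(h_r)$ are each at least $\log r-O(1)$. All terms are nonnegative and their total is at most $s\log r+O(1)$, which proves both claims. ∎

**Lemma C.2 (Berry–Esseen inequality; van Beek, 1972).** *Let $Z_1,\dots,Z_n$ be independent and centered, with $\sum_i\mathbb EZ_i^2=w^2>0$. Then*

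$$
\sup_{x\in\mathbb R}\Big|\mathbb P\Big(\sum_iZ_i\le wx\Big)-\Phi(x)\Big|\le\frac1{w^3}\sum_i\mathbb E|Z_i|^3 .
$$
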